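# Demixing from Periodic Observations: A Computational Barrier for Every Universal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of two block-sparse components in $\mathbb R^n$, each with $t$ active blocks and $s=n^{o(1)}$ nonzeros, from noisy periodic observations whose design does not depend on the sparsifying bases. For relative accuracy $e^{-\Lambda}$, exhaustive search needs order $s\Lambda+t\log n$ samples, whereas known tractable schemes pay the product $\Lambda\, t\log n$. We show that the product is a computational barrier for every such design. Under a subexponential Learning With Errors assumption, every polynomial-time decoder pays it up to a factor $\log^2(s\log n)$. For decoders that scan the bases with limited memory, we determine the sample complexity unconditionally. For blocks of length $o(\log n)$ it is $(4+o(1))\Lambda\, t\log n/C_g$, where $C_g$ is the information carried by one observation.

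## 1. Introduction

### 1.1 Motivation

Let $\beta=\Phi\theta_1+\Psi\theta_2$, where $\Phi,\Psi$ are incoherent orthonormal bases of $\mathbb R^n$. Each $\theta_i$ is supported on $t$ blocks of length $b$, and $s=tb$. We observe

$$y=g(X\beta+w)+e\in\mathbb R^m, \tag{1}$$

where $g$ is a periodic link, $w$ is a known offset and $e$ is noise. Coefficients of norm at most $R$ must be estimated to accuracy $\kappa$. Put $\Lambda=\log(R/\kappa)$.

Soltani and Hegde [1] solve this problem, with $w=0$, by a factorized design $X=DB$. The matrix $B$ takes $q$ linear measurements, and $D$ repeats each of them at $k$ random gains. Their design is *universal*: it is drawn without knowledge of $\Phi$ and $\Psi$. The sample count $m=kq$ has order $(s+t\log n)\Lambda$.

Their goal was optimal sample complexity, and the entropy of the signal class is only of order $s\Lambda+t\log n$. The factorized design pays for the support once for every digit of accuracy, although the support has to be found only once. Can a better design, with a tractable decoder, replace the product by the sum? Boufounos [5] attains an entropy-type rate with a universal periodic quantizer, but leaves practical reconstruction open.

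### 1.2 Summary of contributions

We answer this question in the negative. In the regime of Section 2, with $b=o(\log n)$, the sample complexity of universal schemes is as follows.

| Decoder | Sample complexity | Result |
|---|---|---|
| Unrestricted | $\Theta(s\Lambda+t\log n)$ | Proposition 5 |
| $n^{o(1)}$ memory and passes over the bases | $(4+o(1))\,\Lambda\,t\log n/C_g$ | Theorems 6 and 7 |
| Polynomial time, assuming Learning With Errors (LWE) | $\Omega\big(\Lambda\,t\log n/\log^2(s\log n)\big)$ | Theorem 10 |

The two computational lower bounds are the main results. They hold for every distribution of $X$ and $w$, including $w=0$. They cover sinusoids, the sawtooth and periodic quantizers.

The second row is unconditional. It is attained in polynomial time by a factorized design with a random offset, so the architecture of [1] is optimal in this class, including the constant.

To illustrate the third row, take $b=1$, $R/\kappa=n$ and $s$ a large fixed power of $\log n$. Then $O(s\log n)$ samples determine the components, but polynomial-time recovery needs $\Omega(s\log^2 n/(\log\log n)^2)$.

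### 1.3 Prior work

Factorized designs for periodic links are developed in [1, 2, 3], and [4] treats observations confined to two periods. Sigma-Delta encoding gives another tractable route to exponential accuracy [6].

The closest hardness results concern continuous LWE and periodic neurons [7, 8], including sparse secrets [9]. They fix an i.i.d. Gaussian design, which a designer is free to avoid, as [1] does. To our knowledge, no earlier computational lower bound for this problem covers all designs.

Memory lower bounds for regression [10, 11] and planted structures [12] restrict access to the samples. Our decoders keep all the samples and are restricted only in how they read the bases.

We borrow several techniques. The analysis of matching pursuit follows [13, 14], and the rectangle argument comes from information complexity [15]. The LWE proof uses the lossy matrices of [16], a digit representation related to [17], and a minimal-determinant sublattice as in [18]. The new step in both lower bounds is to find, for an arbitrary design, a signal amplitude at which it is worth only about $m/\Lambda$ linear measurements.

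## 2. Preliminaries

Logarithms are natural. Write $\Gamma=[\Phi\ \Psi]$ and $\theta=[\theta_1;\theta_2]$. Let $\mathcal D$ be the set of $\theta$ with $\|\theta\|\le R$ and at most $t$ active blocks in each half. We let $n\to\infty$ with $s\mid n$, and assume

$$t\to\infty,\qquad \log\mu=o(\Lambda),\qquad \Lambda=O(\log n),\qquad\text{where }\mu:=s\log^3n .$$

In particular $\mu=n^{o(1)}$.

The link $g$ is fixed. It has period 1, has finite variation $V$ over a period, and is not almost everywhere constant. The noise is $N(0,\sigma^2I)$ with $\sigma>0$ fixed. We also allow $\sigma=0$ if $g$ takes finitely many values. Let $P_u$ be the law of $g(u)+e_1$, and set

$$\bar P=\int_0^1P_u\,du,\qquad C_g=\int_0^1\mathrm{KL}(P_u\|\bar P)\,du\in(0,\infty).$$

In both noise models, $\mathrm{TV}(P_u,P_{u'})=O(|g(u)-g(u')|)$.

Let $|\cdot|_{\mathbb T}$ denote distance to $\mathbb Z$. A Gaussian $u$ with standard deviation $a$ has density at most $1+1/a$ modulo 1, by unimodality. Also $\int_0^1|g(x+h)-g(x)|\,dx\le V|h|$. Hence, for $(v,v')$ independent of $u$,

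$$\mathbb E|g(u+v)-g(u+v')|\le V(1+1/a)\,\mathbb E|v-v'|_{\mathbb T}. \tag{2}$$

For uniform $u$, the same holds with $1/a=0$.

As in [1], the incoherence $\varepsilon$ is the supremum of $|\langle\Phi u,\Psi v\rangle|$ over $s$-sparse unit vectors.

**Definition 1.** A *universal scheme* is a random pair $(X,w)$, whose law does not depend on $\Gamma$, together with a decoder with input $(X,w,y,\Gamma)$. It must achieve $\|\hat\theta-\theta\|\le\kappa$ with probability $1-o(1)$, uniformly over $\theta\in\mathcal D$ and over pairs of bases with $\varepsilon\le n^{-1/4}$.

If $\Psi$ is Haar distributed and independent of $\Phi$, then $\varepsilon=O(s\sqrt{\log n/n})$ with probability $1-o(1)$. A universal scheme therefore succeeds on such random bases.

**Definition 2.** A *scanning decoder* reads $\Gamma$ from left to right, one block of columns at a time, in several passes. It retains a limited number of bits between blocks. It has unlimited computation and free access to $X,w,y$ and random coins. Its *cost* is the number of passes times the number of bits retained.

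Hard thresholding and matching pursuit compute correlations block by block and keep the best few blocks. In particular, the decoder of [1] can be run as a scanning decoder of cost $\mu^{O(1)}$.

In statements about running time we normalize $R=1$ and assume that $g$ is computable in polynomial time. The pair $(X,w)$ is described by $n^{O(1)}$ bits. As usual in continuous lattice reductions, real arithmetic is carried out to $n^{O(1)}$ bits.

**Assumption 3 (LWE [19]).** There is a constant $c_0\ge1$ with the following property. Let $p\to\infty$ be a power of two, let $(\log p)^{c_0}\le d\le p$, and let $z\in\mathbb Z_p^d$ be uniform. Consider $p$ independent pairs $(h,\langle h,z\rangle+\epsilon \bmod p)$, with $h\in\mathbb Z_p^d$ uniform and $\epsilon$ a rounded $N(0,d)$ variable. Circuits of size $p^{O(1)}$ distinguish these from uniform pairs with advantage at most $p^{-\omega(1)}$.

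This follows from subexponential hardness of LWE with subexponential modulus. We also use five known facts.

**(F1)** If $\nu$ is a law on $SO(d)$ with column marginals $\nu_j$, then $\sum_j\mathrm{KL}(\nu_j\|\mathrm{uniform})\le2\,\mathrm{KL}(\nu\|\mathrm{Haar})$. This is the entropy form of [20, Proposition 11].

**(F2)** Let $\xi,\xi'$ be standard jointly Gaussian vectors with cross-covariance $\lambda I$. If $0<a\le1-\lambda^2$ and $0\le f\le1$, then
$$\mathbb E\log\mathbb E[f(\xi)\mid\xi']\ge a^{-1}\log\mathbb Ef(\xi)^a\ge a^{-1}\log\mathbb Ef(\xi).$$
The first inequality is reverse hypercontractivity [21].

**(F3)** For $m\le d/2$, any $m$ coordinates of a uniform point on $\sqrt d\,S^{d-1}$ are within total variation $O(m/d)$ of $N(0,I_m)$ [22]. If $mN=o(n)$, an $m\times N$ submatrix of an $n\times n$ Haar matrix, scaled by $\sqrt n$, is within $o(1)$ of a standard Gaussian matrix [23].

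**(F4)** If $H$ is an integer matrix with $m$ rows and independent columns, then $\mathcal L=\mathbb Z^m\cap\ker H^T$ has $\det\mathcal L\le\sqrt{\det H^TH}$. Every basis of $\mathcal L$ extends to a basis of $\mathbb Z^m$. Some basis of $\mathcal L$ has product of lengths at most $m^m\det\mathcal L$ [24].

**(F5)** Let $\alpha\in\mathbb R^m$, $m\le n$, be Gaussian, with $\operatorname{Var}\langle k,\alpha\rangle\ge(m\log n)^2$ for all nonzero $k\in\mathbb Z^m$. Then $\alpha \bmod 1$ is within total variation $n^{-\omega(1)}$ of uniform. With a suitable lattice basis as advice, the law of $\alpha$ given $\alpha \bmod 1$ can be sampled to that accuracy in time $n^{O(1)}$. Indeed, after whitening, transference [25] gives a basis with Gram–Schmidt lengths at most $1/\log n$, and the smoothing and sampling theorems of [26, 27] apply.

## 3. Algorithms and analysis

### 3.1 Upper bounds

We begin with a standard random-coding argument.

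**Lemma 4.** *Fix $\eta\in(0,1)$. Let $\upsilon>0$, and let $\mathcal N$ be a $\upsilon/(k\mu)^2$-net of a Euclidean set $\mathcal K$, with $\log|\mathcal N|\le(1-\eta)kC_g$. For $z\in\mathcal K$, observe $y_i=g(\langle x_i,z\rangle+w_i)+e_i$ for $i\le k$, with independent $x_i\sim N(0,(k/\upsilon)^2I)$ and uniform $w_i\in[0,1)$. Then least squares over $\mathcal N$ has error at most $2\upsilon$, except with probability $O(\mu^{-2})+e^{-\Omega(k)}$.*

*Proof.* By (2), replacing $z$ by its nearest net point changes the joint law by $O(\mu^{-2})$. So assume $z\in\mathcal N$. Least squares maximizes the score
$$S(z')=\sum_i\log\frac{dP_{\langle x_i,z'\rangle+w_i}}{d\bar P}(y_i).$$
The summands of $S(z)$ are i.i.d. with mean $C_g$, and each summand $Y$ has $\mathbb Ee^{-Y}\le1$. Chernoff's bound gives $S(z)>(1-\eta/2)kC_g$ except with probability $e^{-\Omega(k)}$.

Suppose $\|z'-z\|\ge\upsilon$. The true phase modulo 1 and $y_i$ are jointly independent of $x_i$. Given them, the phase of $z'$ has density at most $1+1/k$. Thus $\mathbb Ee^{S(z')}\le(1+1/k)^k<3$. Markov's inequality and a union bound finish the proof. ∎

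**Proposition 5.** *With unrestricted decoding, the sample complexity of universal schemes is $\Theta(s\Lambda+t\log n)$.*

*Proof.* Apply Lemma 4 to $\mathcal K=\Gamma\mathcal D$ with $\upsilon=\kappa/4$ and $k=m$. The image of a net of $\mathcal D$ gives $\log|\mathcal N|\le(2+o(1))(s\Lambda+t\log n)$. Incoherence makes $\Gamma$ a near-isometry on $\mathcal D-\mathcal D$, so $\theta$ is recovered.

Conversely, $\mathcal D$ contains $\exp(\Omega(s\Lambda+t\log n))$ points at mutual distances above $2\kappa$. Each observation carries $O(1)$ information, so Fano's inequality gives the lower bound. ∎

For the efficient scheme, fix $\eta\in(0,1/2)$ and set

$$q=\Big\lceil4(1+\eta)^2\big(\sqrt{t\log n}+\sqrt{2s}\big)^2\Big\rceil,\qquad k=\Big\lceil\frac{(1+\eta)\Lambda}{C_g}\Big\rceil,\qquad\upsilon=\frac{\eta\kappa}{10\sqrt q}.$$

Let $B\in\mathbb R^{q\times n}$ have independent $N(0,1/q)$ entries. Let $D$ stack $k$ diagonal $q\times q$ matrices with independent $N(0,(k/\upsilon)^2)$ diagonal entries. Take $X=DB$ and $w$ uniform.

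> **Algorithm 1.**
>
> *Stage 1: Tone estimation.* For each $l\le q$, estimate $z_l=(B\beta)_l$ from its $k$ observations by least squares over a grid in $[-2R,2R]$, as in Lemma 4.
>
> *Stage 2: Block matching pursuit.* Set $r=\hat z$ and $\hat\theta=0$. While $\|r\|>\kappa/5$, for at most $2t$ rounds:
> 1. Scan the blocks $\Gamma_j$ and select one that maximizes $\|(B\Gamma_j)^Tr\|$.
> 2. Fit $\hat\theta$ to $\hat z$ by least squares on the selected blocks, and set $r=\hat z-B\Gamma\hat\theta$.

**Theorem 6.** *With $\eta\to0$ slowly, Algorithm 1 gives a universal scheme with polynomial running time, scanning cost $\mu^{O(1)}$, and*
$$m=(4+o(1))\big(\sqrt{t\log n}+\sqrt{2s}\big)^2\Lambda/C_g .$$

*Proof.* Keep $\eta$ fixed. Let $S$ be a set of $t$ blocks from each basis that contains the support, and let $A=B\Gamma_S$. With probability $1-o(1)$, the singular values of $A$ lie within $\sqrt{2s/q}+o(1)$ of 1, hence in $[1/2,2]$.

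The grid has $e^\Lambda\mu^{O(1)}=n^{O(1)}$ points. Lemma 4 and a union bound over $q\le\mu$ entries give $\|\hat z-z\|\le\eta\kappa/5$ with probability $1-o(1)$.

Consider the run of Stage 2 in which only blocks of $S$ may be selected. While $\|r\|>\kappa/5$, the part of $r$ orthogonal to the range of $A$ has norm at most $\eta\|r\|$. Hence

$$\max_{j\in S}\frac{\|(B\Gamma_j)^Tr\|}{\|r\|}\ge\frac{1-\eta^2-\sqrt{2s/q}-o(1)}{\sqrt{2t}}. \tag{3}$$

For $j\notin S$, split $\Gamma_j$ into its projection on the range of $\Gamma_S$, which has norm $O(\varepsilon)$, and a remainder $\Gamma_j^\perp$. The matrix $B\Gamma_j^\perp$ is independent of the restricted run. Gaussian concentration and a union bound over blocks and rounds give, with probability $1-o(1)$,

$$\max_{j\notin S}\frac{\|(B\Gamma_j)^Tr\|}{\|r\|}\le\frac{\sqrt b+\sqrt{2\log(n\mu^2)}}{\sqrt q}+O(\varepsilon). \tag{4}$$

Since $(1-\eta^2)(1+\eta)>1$, our choice of $q$ makes (3) exceed (4) by a constant factor. The actual run therefore equals the restricted run.

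Each round selects a new block, so the stopping condition is met within $2t$ rounds. At that point $\|\hat\theta-\theta\|\le2(1+\eta)\kappa/5<\kappa$.

The algorithm stores $O(qs)$ numbers. Its least-squares problems have bounded condition number and the inequalities above have slack, so $O(\log n)$ bits per number suffice. ∎

### 3.2 Scanning decoders

**Theorem 7.** *Fix $\gamma\in[0,1)$. Every universal scheme with a scanning decoder of cost at most $n^{\gamma+o(1)}$ has*
$$m\ge\big(4(1-\gamma)-o(1)\big)\,\Lambda\,t\log n/C_g .$$

We may assume $m\le\mu$, since otherwise the bound holds. Fix $(X,w)$ and write

$$X=\sqrt n\,MW,\qquad M\in\mathbb R^{m\times m},\qquad WW^T=I_m. \tag{5}$$

Let $M_i$ denote the $i$th row of $M$. For independent standard Gaussians $\xi_0,\zeta\in\mathbb R^m$, define

$$G=\sqrt{1-\rho}\,\xi_0+\sqrt\rho\,\zeta,\qquad y=g(RMG+w)+e,\qquad\mathcal I(\rho)=I(G;y\mid\xi_0). \tag{6}$$

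Thus $\mathcal I(\rho)$ is the information that $y$ holds about a component of relative energy $\rho$. We bound it from above, and then show that a successful decoder forces it to grow at every scale.

**Lemma 8.** *As $\rho\to0$, we have $\mathcal I(\rho)\le m(C_g+o(1))$, uniformly in $M$ and $w$.*

*Proof.* Let $u_i$ be the $i$th phase and $a=R\|M_i\|$ its standard deviation. The channel is memoryless, so $\mathcal I(\rho)\le\sum_iI(u_i;y_i\mid\xi_0)$. Rows with $a=0$ contribute nothing.

If $a\ge\rho^{-1/4}$, the $i$th term is at most $\mathbb E\,\mathrm{KL}(P_{u_i}\|\bar P)\le(1+\rho^{1/4})C_g$.

If $0<a<\rho^{-1/4}$, put $u_i^0=\mathbb E[u_i\mid\xi_0]$. By (2), $\mathbb E|g(u_i)-g(u_i^0)|=O(\rho^{1/4})$. For $\sigma>0$ the term is at most $\mathbb E(g(u_i)-g(u_i^0))^2/(2\sigma^2)=o(1)$. For $\sigma=0$ it is at most $H(g(u_i)\mid g(u_i^0))$, which is $o(1)$ by Fano's inequality. ∎

We now define the hard signals. Take $\Phi,\Psi$ independent and Haar. Put $K=2t-1$, and cut $\Gamma$ into segments $U_0,\dots,U_K$ of $N=n/s$ consecutive blocks each. Let $U_{ij}$ be the first column of block $j$ in $U_i$.

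Draw $J_1,\dots,J_K$ independently and uniformly from $[N]$. Set $u_0=U_{01}$, $u_i=U_{iJ_i}$ and

$$\beta=R\sqrt{1-\rho}\;u_0+R\sqrt{\rho/K}\,\sum_{i=1}^Ku_i .$$

The coefficient vector lies in $\mathcal D$. Let $p_\rho$ be the success probability of the decoder on this input, for the fixed $(X,w)$.

**Lemma 9.** *Fix $\eta\in(0,1-\gamma)$ and put $\delta=(1+\eta)/K$. Uniformly in $(X,w)$ and in $9K\kappa^2/R^2\le\rho\le1/K$,*
$$\mathcal I(\rho)-\mathcal I((1-\delta)\rho)\ge\big(p_\rho(1-\gamma-\eta)-o(1)\big)\log n .$$

*Proof.* **Step 1: success requires an active column to lie in a rare set.** Let $Z$ consist of the oriented spans $E_i$ of all segments, the segment $U_0$, and the decoder's coins. Given $Z$, the segments $U_1,\dots,U_K$ are independent uniform oriented bases of their spans. Also, $(J_i)$ is independent of $(Z,(u_i),y)$.

Fix $(Z,y)$. Let $\Pi$ record the memory at the end of every segment in every pass. It has at most $n^{\gamma+o(1)}$ bits and determines the output. Each event $\{\Pi=\pi\}$ is a product set $\mathcal R_1^\pi\times\dots\times\mathcal R_K^\pi$ in $(U_1,\dots,U_K)$.

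Let $\mathbb Q$ be the law obtained by running the decoder with this $y$ on fresh segments drawn given $Z$. For $\mathbb Q(\pi)>0$, define

$$h_i^\pi(j,u)=\frac{\mathbb Q(\mathcal R_i^\pi\mid U_{ij}=u)}{\mathbb Q(\mathcal R_i^\pi)},\qquad\Delta_i(j,u)=\sum_\pi\mathbb Q(\pi)\big(1-h_i^\pi(j,u)\big)_+ .$$

Then $\Delta_i(j,u)$ is the total variation between the laws of $\Pi$ under $\mathbb Q$ and under $\mathbb Q(\cdot\mid U_{ij}=u)$. Take $j$ uniform in $[N]$ and $u$ uniform on the unit sphere of $E_i$. Pinsker's inequality and (F1) give

$$\mathbb E\,\Delta_i(j,u)^2\le\frac1{2N}\sum_jI_{\mathbb Q}(\Pi;U_{ij})\le\frac{I_{\mathbb Q}(\Pi;U_i)}N\le n^{\gamma-1+o(1)} .$$

Hence $\mathcal B_i=\{(j,u):\Delta_i(j,u)>K^{-2}\}$ has measure at most $n^{\gamma-1+o(1)}$, for every $(Z,y)$.

In the true experiment, condition also on all $J_i$ and $u_i$. The segments remain independent, because $y$ depends on them only through the $u_i$. A transcript $\pi$ then has probability

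$$\mathbb Q(\pi)\prod_ih_i^\pi(J_i,u_i)\ge\mathbb Q(\pi)\Big(1-\sum_i\big(1-h_i^\pi(J_i,u_i)\big)_+\Big).$$

So the law of $\Pi$ is within $\sum_i\Delta_i(J_i,u_i)$ of its law under $\mathbb Q$.

The small coefficients are at least $3\kappa$, so a successful output identifies $J_1$. Under $\mathbb Q$, this happens with average probability at most $1/N$. Consequently

$$p_\rho\le\frac1N+\frac1K+\mathbb P\big(\exists i:(J_i,u_i)\in\mathcal B_i\big). \tag{7}$$

**Step 2: passing to Gaussians.** Let $S_i=t\,WP_{E_i}W^T$, where $P_{E_i}$ is the projection onto $E_i$. The second moments of a random projection give $\mathbb E\|S_i-I\|_F^2=O(m^2t/n)$.

By (F3), the law of $\sqrt nWu_i$ given $E_i$ is within $O(mt/n)$ of $N(0,S_i)$. That law is in turn within $O(\|S_i-I\|_F)$ of $N(0,I)$.

Given the spans, couple each $u_i$, $0\le i\le K$, independently and optimally with a standard Gaussian $\xi_i$. With probability $1-o(1)$, we have $\xi_i=\sqrt nWu_i$ for all $i$. At a cost of $o(1)$ in (7), we may therefore generate $y$ by (6), with $\zeta=K^{-1/2}\sum_{i\ge1}\xi_i$. The vectors $\xi_1,\dots,\xi_K$ are i.i.d. and independent of $(Z,\xi_0)$.

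Let $f_i(x)$ be the probability of the set $\mathcal B_i$ under the law of $(J_i,u_i)$ given $E_i$ and $\xi_i=x$. The function $f=\max_if_i$ is determined by $(Z,y)$ and takes values in $[0,1]$. Its standard Gaussian mean is at most $n^{\gamma-1+o(1)}$.

Let $\mathcal F=(Z,\xi_0,\zeta,y)$. Given $\mathcal F$, each $\xi_i$ with $i\ge1$ has law $N(\zeta/\sqrt K,(1-1/K)I)$. Put $\varphi=\mathbb E[f(\xi_1)\mid\mathcal F]$. A conditional union bound in (7) yields

$$p_\rho\le o(1)+\mathbb E\min(1,K\varphi)\le o(1)+\mathbb P(\varphi\ge K^{-2}). \tag{8}$$

**Step 3: amplification.** We construct one Gaussian vector, slightly more correlated with $\zeta$, that falls in a rare set with probability nearly $p_\rho$. With fresh standard Gaussians $\nu,\nu'$ and $\lambda=(1+\eta)^{-1/2}$, let

$$\xi'=\sqrt\delta\,\zeta+\sqrt{1-\delta}\,\nu,\qquad\xi''=\lambda\xi'+\sqrt{1-\lambda^2}\,\nu' .$$

Given $\mathcal F$, the vector $\xi''$ has the same law as $\xi_1$, and its correlation with $\xi'$ is at most $\lambda$. Let $\tilde f(x)=\mathbb E_{\nu'}f(\lambda x+\sqrt{1-\lambda^2}\,\nu')$. On the event $\varphi\ge K^{-2}$, (F2) with $a=\eta/2$ gives

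$$\mathbb E\big[\log(1/\tilde f(\xi'))\mid\mathcal F\big]\le\frac4\eta\log K=o(\log n).$$

By Markov's inequality and (8), the event $\mathcal A=\{\tilde f(\xi')\ge n^{-\eta}\}$ has probability at least $p_\rho-o(1)$.

The functions $\tilde f$ and $f$ have the same Gaussian mean. If $\xi'$ were independent of $(Z,\xi_0,y)$, then $\mathcal A$ would have probability at most $n^{\gamma+\eta-1+o(1)}$. Data processing gives

$$I(\xi';Z,\xi_0,y)\ge\big(p_\rho(1-\gamma-\eta)-o(1)\big)\log n .$$

**Step 4: the chain rule.** The left side equals $I(\xi';y\mid\xi_0)$. This is because $\xi'$ is independent of $\xi_0$, and $Z$ is independent of $(\xi',y)$ given $\xi_0$.

Write $\zeta=\sqrt\delta\,\xi'+\sqrt{1-\delta}\,\zeta'$, with $\zeta'$ standard and independent of $\xi'$. Revealing $\xi'$ reduces the conditional covariance of $G$ from $\rho I$ to $(1-\delta)\rho I$. Hence $\mathcal I(\rho)=I(\xi';y\mid\xi_0)+\mathcal I((1-\delta)\rho)$. ∎

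*Proof of Theorem 7.* Apply Lemma 9 at every $\rho=(1-\delta)^l/K$ in its range. There are $(2+o(1))\Lambda/\delta=(4+o(1))t\Lambda/(1+\eta)$ such values.

Sum the inequalities and average over $(X,w)$. Universality gives $\mathbb Ep_\rho=1-o(1)$ uniformly in $\rho$. The left sides telescope, so Lemma 8 gives

$$m(C_g+o(1))\ge\mathbb E\,\mathcal I(1/K)\ge\frac{4(1-\gamma-\eta)-o(1)}{1+\eta}\,\Lambda\,t\log n .$$

Let $\eta\to0$. ∎

For $b=o(\log n)$ and cost $n^{o(1)}$, Theorems 6 and 7 match. For general $b$, they combine with Proposition 5 to give the order $(s+t\log n)\Lambda$. Scanning decoders therefore reach the information-theoretic order exactly when $b=\Omega(\log n)$. The block-length condition in [1] is thus necessary for this class.

### 3.3 Polynomial-time decoders

**Theorem 10.** *Under Assumption 3, if $t\ge(\log n)^{c_0+1}$, every universal scheme with a polynomial-time decoder has*
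$$m=\Omega\!\left(\frac{\Lambda\,t\log n}{\log^2(s\log n)}\right).$$
*This holds even if the design depends on $\Phi$, and even if the decoder is a polynomial-size circuit chosen after seeing $(X,w)$.*

The proof rests on a decomposition valid for every matrix. At most amplitudes, all but a few directions are either negligible or integral, and integral directions matter only modulo 1. Put $\tau=\mu^{-5}$ and $\Sigma_r=r^2MM^T+\tau^2I$.

**Lemma 11.** *Let $M\in\mathbb R^{m\times m}$ with $m\le\mu$. For at least $9/10$ of the powers of two $r\in[3\kappa,R/\mu^2]$, there are a basis $c_1,\dots,c_m$ of $\mathbb R^m$ and integers $q_0\le\ell\le m$ such that:*

1. *$q_0=O(m\log\mu/\Lambda)$. Moreover, $\|c_i\|\le2\tau/\mu^2$ for $q_0<i\le\ell$, and $c_i\in\mathbb Z^m$ for $i>\ell$.*
2. *$\sum_i\log(1+\|c_i\|)=O(m\log\mu)$.*
3. *If $\omega=\sum_i\alpha_ic_i\sim N(0,\Sigma_r)$, then $\operatorname{Var}\alpha_i=\mu^4$ for $i\le\ell$, and $\operatorname{Var}\langle k,\alpha\rangle\ge\mu^4$ for all nonzero $k\in\mathbb Z^m$.*

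*Proof.* Define
$$F(r)=\min_H\ \log\det\big(\mu^{-4}H^T\Sigma_rH\big).$$
The minimum is over integer matrices with $m$ rows and independent columns. The empty matrix is allowed and has value 0. The minimum is attained, since only finitely many sublattices have determinant below a given bound.

The function $F$ is nondecreasing. Since $\det H^TH\ge1$, it satisfies $-14m\log\mu\le F\le0$. There are $\Theta(\Lambda)$ admissible values of $r$, so $9/10$ of them satisfy
$$F(r)-F(r/2)=O(m\log\mu/\Lambda).$$
Fix such an $r$ and a minimizer $H$, of rank $\ell$.

Compress $\Sigma_r$ to the column space of $H$. Let $\lambda_1^2\ge\dots\ge\lambda_\ell^2\ge\tau^2$ be the eigenvalues and $v_i$ orthonormal eigenvectors. Set $c_i=\lambda_iv_i/\mu^2$ for $i\le\ell$. Let $c_{\ell+1},\dots,c_m$ be the short basis of $\mathcal L=\mathbb Z^m\cap\ker H^T$ given by (F4). Let $q_0$ count the indices with $\lambda_i>2\tau$.

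*Part 1.* Using $H$ as a competitor at $r/2$ gives
$$F(r)-F(r/2)\ge\sum_{i\le\ell}\log\frac{4\lambda_i^2}{\lambda_i^2+3\tau^2}\ge q_0\log2 .$$
The other claims in part 1 hold by construction.

*Part 2.* From $F(r)\le0$ and (F4), we get $\det\mathcal L\cdot\prod_i\lambda_i\le\mu^{2\ell}$. We have $1+\|c_i\|\le2\lambda_i/\tau$ for $i\le\ell$, and $1+\|c_i\|\le2\|c_i\|$ for $i>\ell$. Hence $\prod_i(1+\|c_i\|)\le(2m\mu^2/\tau)^m$.

*Part 3.* For $i\le\ell$, the variables $\alpha_i=\mu^2\langle v_i,\omega\rangle/\lambda_i$ are independent with variance $\mu^4$. This handles every $k$ supported on $[\ell]$.

For any other $k$, (F4) gives $k'\in\mathbb Z^m$ with $\langle k',c_i\rangle=k_i$ for all $i>\ell$. Then $k'$ lies outside the column space of $H$, and $\langle k',\omega\rangle-\langle k,\alpha\rangle$ is a function of $H^T\omega$.

Appending $k'$ to $H$ multiplies the determinant in $F$ by $\mu^{-4}\operatorname{Var}(\langle k',\omega\rangle\mid H^T\omega)$. By minimality this factor is at least 1. Hence $\operatorname{Var}\langle k,\alpha\rangle\ge\mu^4$. ∎

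*Proof of Theorem 10.* Suppose $m\le c\Lambda t\log n/\log^2\mu$ for a small constant $c$. Then $m\le\mu$ for large $n$.

Fix $\Phi$ and let $\Psi$ be Haar. Put $N=\lfloor\sqrt n\rfloor$, and let $\psi_0,\dots,\psi_N$ be the first columns of $N+1$ blocks of $\Psi$. Consider
$$\beta=\frac R2\psi_0+r\sum_{j=1}^Nx_j\psi_j ,$$
where $x\in\{0,1\}^N$ is uniform with $t-1$ ones, and $r$ is a uniform power of two in $[3\kappa,R/\mu^2]$. The coefficient vector lies in $\mathcal D$, and a successful estimate determines $x$.

We show that success has probability $o(1)$ for each $(X,w)$ and each $r$ supplied by Lemma 11, with $M$ as in (5). The overall success probability is then at most $1/10+o(1)$, which contradicts universality. For each $n$, fix the triple $(X,w,r)$ most favorable to the decoder. It and the associated bases serve as advice.

By (F3), we may treat the vectors $\xi_j=\sqrt nW\psi_j$ as independent standard Gaussians. Given them, $\Psi$ can be sampled efficiently. To do so, rotate so that $W=[I\ 0]$ and let $Y=n^{-1/2}[\xi_0\cdots\xi_N]$. Take the columns of $[Y;\,O(I-Y^TY)^{1/2}]$, with $O$ a random orthonormal frame, and complete them at random. We declare failure in the case $\|Y\|>1/2$, which is unlikely for Gaussian $\xi_j$.

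The observations are
$$y=g\big(\tfrac R2M\xi_0+v+w\big)+e,\qquad v=rM\sum_jx_j\xi_j .$$

**Step 1: generating a column from a short digit vector.** Let $p\in[n,2n)$ be a power of two. Set
$$T_i=\Big\lceil\log_2\frac{1+\|c_i\|}\tau\Big\rceil,\qquad q_1=\Big\lceil\frac{\sum_iT_i}{\log_2p}\Big\rceil .$$
Lemma 11 and $\Lambda=O(\log n)$ give $q_1=O(1+m\log\mu/\Lambda)$.

Given $a\in\{0,\dots,p-1\}^{q_1}$, write the integer $\sum_la_lp^{l-1}$ in binary. Starting from the low end, cut it into fields of lengths $T_1,\dots,T_m$. Let $\phi_i\in[0,1)$ have field $i$ as its leading bits, followed by fresh random bits. The *linear* forms $L_i(a)=2^{-(T_1+\dots+T_i)}\sum_la_lp^{l-1}$ satisfy
$$|\phi_i-L_i(a)|_{\mathbb T}\le2^{-T_i}. \tag{9}$$

Using (F5), sample the vector $\alpha$ of Lemma 11 conditioned on $\alpha\equiv\phi \pmod 1$. Then sample a pair $(\xi,\nu)$ of standard Gaussians conditioned on $rM\xi+\tau\nu=\sum_i\alpha_ic_i$.

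If $a$ is uniform, then $\phi$ is uniform, and $(\xi,\nu)$ is within $n^{-\omega(1)}$ of a pair of independent standard Gaussians. Apply this procedure to $a^{(1)},\dots,a^{(N)}$ to obtain $\alpha^{(j)},\xi_j,\nu_j$. Draw $\xi_0$ separately.

**Step 2: simulating $y$ from a summary of $x$.** Put $\bar a=\sum_jx_ja^{(j)}$, summed over the integers, and $\bar\alpha=\sum_jx_j\alpha^{(j)}$. The *summary* of $x$ consists of $\bar a$ and the integers $\lfloor4\bar\alpha_i\rfloor$ for $i\le q_0$, the latter clipped to $[-\mu^4,\mu^4]$.

Suppose the $a^{(j)}$ are uniform. Up to negligible total variation we may use the exact Gaussian law. For $i\le\ell$, the standard deviation of $\bar\alpha_i$ is at most $\sqrt t\,\mu^2$, so clipping has probability $o(1)$. We discard that event.

By (9), $L_i(\bar a)$ equals $\bar\alpha_i$ modulo 1, up to an error of at most $t2^{-T_i}<1/4$. Define $\hat\alpha$ from the summary as follows.

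- For $i\le q_0$, take the number congruent to $L_i(\bar a)$ modulo 1 that is nearest to $\lfloor4\bar\alpha_i\rfloor/4$. It is within $t2^{-T_i}$ of $\bar\alpha_i$.
- For $q_0<i\le\ell$, take $\hat\alpha_i=0$.
- For $i>\ell$, take $\hat\alpha_i=L_i(\bar a)$. Integer errors are harmless here, since $c_i\in\mathbb Z^m$.

Let $\hat v=\sum_i\hat\alpha_ic_i$. Since $v=\sum_i\bar\alpha_ic_i-\tau\sum_jx_j\nu_j$, every coordinate satisfies
$$\mathbb E|\hat v_l-v_l|_{\mathbb T}\le mt\tau+2m\sqrt t\,\tau+\sqrt t\,\tau=O(\mu^{-3}).$$

For rows with $R\|M_l\|<1$, reset $\hat v_l=0$, so that $\mathbb E|\hat v_l-v_l|\le r\sqrt t\,\|M_l\|$. Finally set
$$\hat y=g\big(\tfrac R2M\xi_0+\hat v+w\big)+e .$$

The vector $\xi_0$ is independent of $(v,\hat v)$, so (2) applies. A row with $R\|M_l\|\ge1$ contributes $O(\mu^{-3})$ to the total variation. Any other row contributes $O(r\sqrt t/R)=O(\mu^{-3/2})$. Hence $(x,\Psi,\hat y)$ is within $o(1)$ of $(x,\Psi,y)$.

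We have built a polynomial-size test with input $a^{(1)},\dots,a^{(N)}$. It generates $\Psi$, draws $x$, computes $\hat y$, and accepts if the decoder recovers $x$. On uniform input, it accepts with the decoder's success probability, up to $o(1)$.

**Step 3: on LWE input the summary loses $x$.** Put $d=\lfloor t/10\rfloor$. Let
$$a^{(j)}=Sh_j+\epsilon_j \bmod p,$$
where $S\in\mathbb Z_p^{q_1\times d}$ and $h_j\in\mathbb Z_p^d$ are uniform, and $\epsilon_j$ has independent rounded $N(0,d)$ entries. Assumption 3 and a hybrid argument over the $q_1$ rows show that the acceptance probability changes by $o(1)$.

With probability $1-o(1)$, all entries of all $\epsilon_j$ have magnitude at most $d$. Fix all randomness except $x$. The integer vector $\bar a$ is determined by three quantities:
$$\sum_jx_jh_j \bmod p,\qquad\sum_jx_j\epsilon_j,\qquad\lfloor\bar a/p\rfloor\in\{0,\dots,t-1\}^{q_1}.$$
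The number of possible summaries is therefore at most
$$p^d\,\big(t(2td+1)\big)^{q_1}(2\mu^4+1)^{q_0}\le\exp\Big(\big(\tfrac1{10}+O(c)+o(1)\big)\,t\log n\Big).$$

The decoder's input depends on $x$ only through the summary. But $x$ is uniform over $\binom N{t-1}=\exp((\tfrac12-o(1))t\log n)$ values. For small $c$, the test accepts with probability $o(1)$. The decoder's success probability is therefore $o(1)$ as well. ∎

## 4. Conclusions

With unrestricted decoding, the costs of finding the supports and of resolving the coefficients add. For scanning decoders they multiply, whatever universal design is used, and a factorized design attains the exact constant. Under LWE they also multiply for all polynomial-time decoders, up to a factor $\log^2(s\log n)$. We have not removed that factor, and our results do not cover polynomial sparsity or designs tailored to both bases.
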